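# A Direct Proof of the Global Error Bound for Generalized Mixed Variational Inequalities on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Zhou and Huang proved a two-sided quadratic estimate for the regularized gap function of Moreau–Yosida type associated with a generalized mixed variational inequality on a Hadamard manifold. It assumes that the problem has a solution, that the vector field is $\phi$-strongly pseudomonotone with modulus $\mu$ at that solution, and that the regularization parameter exceeds $1/(2\mu)$. In this paper, the estimate is proved from the definitions by two substitutions and one chain of inequalities. No auxiliary lemma, compactness or curvature comparison is used, and the resulting constants are best possible. When $\phi$ is convex, the restriction on the parameter is removed. The gap function property is also proved without resolvents, for a proper, lower semicontinuous and convex $\phi$ and an upper semicontinuous field with non-empty compact values.

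**Keywords** Hadamard manifold · Generalized mixed variational inequality · Gap function · Global error bound

**Mathematics Subject Classification** 49J40 · 58E35 · 90C33

## 1 Introduction

A gap function turns a variational inequality into a minimization problem, and an error bound turns the value of that function into an estimate of the distance to the solution. In Euclidean spaces, the regularized gap function is due to Fukushima [1], and its quadratic growth for strongly monotone problems was studied in [2, 3]. Yamashita and Fukushima [4] passed to its Moreau–Yosida regularization and obtained a global estimate on the whole space. Fan and Wang [5] extended this estimate to set-valued problems, and Tang and Huang [6] to set-valued mixed problems in Hilbert spaces.

Variational inequalities on Hadamard manifolds were introduced by Németh [7]. Li, Zhou and Huang [8] carried the results of [4–6] over to this setting; related results for hemivariational inequalities appear in [9, 10]. The main theorem of [8] is its Theorem 4.1. It concerns a problem with a unique solution $x^*$, whose field is $\phi$-strongly pseudomonotone with respect to $x^*$ with modulus $\mu$. For $c:=\mu-\frac1{2\alpha}>0$ and $\lambda>0$, it states that the function $\Phi_{\alpha,\lambda}$ defined in Sect. 3 satisfies

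$$\tfrac12\min\{c,\lambda\}\,d^2(x,x^*)\le \Phi_{\alpha,\lambda}(x)\le\lambda\, d^2(x,x^*),\qquad\forall x\in M.\tag{1}$$

The proof in [8] selects a minimizing vector in $F(x)$ by compactness and continuity, and uses it to bound an intermediate gap function. It then replaces the weights $c$ and $\lambda$ by their minimum and applies the midpoint inequality of non-positive curvature. The theorem that $\Phi_{\alpha,\lambda}$ is a gap function, [8, Theorem 3.1], uses more. It rests on proximal mappings, maximal monotonicity of subdifferentials, resolvents, a triangle comparison inequality and a semicontinuity theorem for marginal functions.

In this paper, we show that all these steps can be omitted. We treat $\Phi_{\alpha,\lambda}$ as a single infimum over pairs $(z,u)$ with $u\in F(z)$ and estimate each term, so no minimizer is needed. Keeping the two weights separate then gives (1) in a few lines, with the larger constant $c\lambda/(c+\lambda)$. One further inequality, valid for convex $\phi$, yields the gap function theorem under its usual semicontinuity and compactness assumptions. It also yields an error bound for every $\alpha>0$.

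The individual devices are not new. Testing both the supremum and the infimum at $x^*$ is the scheme of [2, 4], which [8] also follows. The triangle inequality is the usual tool for such estimates in normed spaces. Moving a test point along a segment is a classical argument; see [3, 11] and, for a recent instance, [12, Proposition 3.1]. Our contribution is to arrange these devices so that nothing else is required and the constants are sharp.

Sect. 2 fixes the notation and states the problem. Sect. 3 treats the gap functions. Sect. 4 proves the main theorem, using only the definitions from the earlier sections, and then gives its extensions.

## 2 Preliminaries

Let $M$ be a finite-dimensional Hadamard manifold with distance $d$. We use the following standard facts; see [13].

(a) Any $z,y\in M$ are joined by a unique geodesic $y_t:=\exp_z(t\exp_z^{-1}y)$, $t\in[0,1]$. It satisfies $\exp_z^{-1}y_t=t\exp_z^{-1}y$ and $d(z,y_t)=t\,d(z,y)$.

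(b) The parallel transport $L_{z,y}:T_zM\to T_yM$ along this geodesic is a linear isometry with inverse $L_{y,z}$, and $L_{z,y}\exp_z^{-1}y=-\exp_y^{-1}z$.

(c) For fixed $x,y\in M$, the maps $z\mapsto\exp_z^{-1}y$ and $(z,w)\mapsto L_{x,z}w$ are continuous into $TM$.

Throughout, $\phi:M\to\mathbb R\cup\{+\infty\}$ has non-empty domain $D:=\{y:\phi(y)<+\infty\}$, and $F$ is a set-valued vector field with $\emptyset\ne F(z)\subseteq T_zM$ for all $z\in M$. Further assumptions are stated where they are used.

**Definition 2.1** (i) The function $\phi$ is *convex* iff $\phi(y_t)\le(1-t)\phi(z)+t\phi(y)$ for all $z,y\in D$ and $t\in[0,1]$.

(ii) The field $F$ is *upper semicontinuous* iff, for each $x\in M$ and each open set $V\subseteq T_xM$ containing $F(x)$, one has $L_{z,x}F(z)\subseteq V$ for all $z$ near $x$.

The generalized mixed variational inequality asks for $x^*\in D$ and $u^*\in F(x^*)$ such that

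$$\langle u^*,\exp_{x^*}^{-1}y\rangle+\phi(y)-\phi(x^*)\ge0,\qquad\forall y\in M.\tag{2}$$

We then call $x^*$ a solution. For $z\in M$, $u\in T_zM$ and $y\in D$, put

$$B(z,u;y):=\phi(z)-\phi(y)-\langle u,\exp_z^{-1}y\rangle\in\mathbb R\cup\{+\infty\}.$$

Then (2) says that $B(x^*,u^*;y)\le0$ for all $y\in D$. This last condition itself forces $x^*\in D$.

**Definition 2.2** The field $F$ is *$\phi$-strongly pseudomonotone with respect to $x^*\in D$ with modulus $\mu>0$* iff

$$B(z,u;x^*)\ge\mu\,d^2(z,x^*),\qquad\forall z\in M,\ u\in F(z).\tag{3}$$

*Remark 2.1* Inequality (3) is the form in which this hypothesis is used in [8, Lemma 4.1]. It holds at any solution $x^*$ if $F$ is $\phi$-strongly pseudomonotone in the global sense of [8, Definition 2.5(vii)]. Indeed, that definition requires, for $x,z\in D$, $w\in F(x)$ and $u\in F(z)$, that $B(x,w;z)\le0$ imply $B(z,u;x)\ge\mu d^2(z,x)$. Take $(x,w)=(x^*,u^*)$. For $z\notin D$, (3) is trivial.

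**Definition 2.3** A *gap function* for (2) is a function $M\to[0,+\infty]$ whose zeros are exactly the solutions of (2).

## 3 Gap Functions for Generalized Mixed Variational Inequalities

For $\alpha,\lambda>0$, define

$$G_\alpha(z;u):=\sup_{y\in D}\Big\{B(z,u;y)-\frac1{2\alpha}d^2(z,y)\Big\},\qquad f_\alpha(z):=\inf_{u\in F(z)}G_\alpha(z;u),$$

$$\Phi_{\alpha,\lambda}(x):=\inf_{z\in M,\ u\in F(z)}\big\{G_\alpha(z;u)+\lambda d^2(x,z)\big\}.\tag{4}$$

By (b), $-\langle u,\exp_z^{-1}y\rangle=\langle L_{z,y}u,\exp_y^{-1}z\rangle$. Hence these are the functions $G_\alpha$, $f_\alpha$ and $\varphi_{f,\alpha,\lambda}$ of [8].

**Lemma 3.1** *Let $\phi$ be convex. For $z\in M$, $u\in T_zM$, $y\in D$ and $0<t\le1$,*

$$G_\alpha(z;u)\ge t\,B(z,u;y)-\frac{t^2}{2\alpha}d^2(z,y).$$

*Proof* If $z\notin D$, then the left side is $+\infty$. If $z\in D$, then convexity and (a) give $y_t\in D$, $B(z,u;y_t)\ge tB(z,u;y)$ and $d(z,y_t)=t\,d(z,y)$. Evaluate the expression under the supremum at $y_t$. □

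**Theorem 3.1** *Let $\phi$ be lower semicontinuous and convex, and let $F$ be upper semicontinuous with compact values. Then $\Phi_{\alpha,\lambda}$ and $f_\alpha$ are gap functions for (2), for all $\alpha,\lambda>0$.*

*Proof* We have $G_\alpha(z;u)\ge0$: take $y=z$ if $z\in D$, while otherwise the value is $+\infty$. Thus $0\le\Phi_{\alpha,\lambda}\le f_\alpha$. If $(x^*,u^*)$ satisfies (2), then $G_\alpha(x^*;u^*)\le0$, so both functions vanish at $x^*$. It remains to show that every zero $x$ of $\Phi_{\alpha,\lambda}$ is a solution.

Choose $z_n\in M$ and $u_n\in F(z_n)$ with

$$G_\alpha(z_n;u_n)+\lambda d^2(x,z_n)\le n^{-2}.$$

Then $z_n\to x$. By upper semicontinuity, the distance from $L_{z_n,x}u_n$ to the compact set $F(x)$ tends to zero. Along a subsequence, therefore, $L_{z_n,x}u_n\to u\in F(x)$, and $u_n\to u$ in $TM$ by (c).

For any $y\in D$, Lemma 3.1 with $t=1/n$ gives

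$$B(z_n,u_n;y)\le\frac1n\Big(1+\frac1{2\alpha}d^2(z_n,y)\Big)\longrightarrow0.$$

The function $B(\cdot,\cdot\,;y)$ is lower semicontinuous on $TM$, by (c) and the lower semicontinuity of $\phi$. Hence $B(x,u;y)\le0$. Since $u$ does not depend on $y$, the point $x$ solves (2). □

*Remark 3.1* Theorem 3.1 contains [8, Theorem 3.1], where the equivalence also requires $\phi$ to be finite everywhere. The present version admits indicator functions of non-empty closed convex sets, and so covers constrained problems.

## 4 Global Error Bounds

We now prove the main theorem.

**Theorem 4.1** *Let $x^*$ solve (2), and let $F$ be $\phi$-strongly pseudomonotone with respect to $x^*$ with modulus $\mu>0$. Let $\alpha>\frac1{2\mu}$, $\lambda>0$ and $c:=\mu-\frac1{2\alpha}$. Then*

$$\frac{c\lambda}{c+\lambda}\,d^2(x,x^*)\le\Phi_{\alpha,\lambda}(x)\le\lambda\,d^2(x,x^*),\qquad\forall x\in M.\tag{5}$$

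*In particular, (1) holds, since $\frac{c\lambda}{c+\lambda}\ge\frac12\min\{c,\lambda\}$.*

*Proof* By (2), $G_\alpha(x^*;u^*)\le0$. Taking $(z,u)=(x^*,u^*)$ in (4) gives the upper bound.

Now let $z\in M$ and $u\in F(z)$ be arbitrary. Taking $y=x^*$ in the definition of $G_\alpha$ and using (3), we get

$$G_\alpha(z;u)\ge c\,d^2(z,x^*).\tag{6}$$

The triangle inequality, the Cauchy–Schwarz inequality in $\mathbb R^2$ and (6) give

$$\begin{aligned}
d^2(x,x^*)&\le\big(d(z,x^*)+d(x,z)\big)^2\\
&\le\Big(\frac1c+\frac1\lambda\Big)\big(c\,d^2(z,x^*)+\lambda d^2(x,z)\big)\\
&\le\Big(\frac1c+\frac1\lambda\Big)\big(G_\alpha(z;u)+\lambda d^2(x,z)\big).
\end{aligned}$$

The infimum over $(z,u)$ is the lower bound. □

*Remark 4.1* (i) Theorem 4.1 contains [8, Theorem 4.1]. Its lower constant is strictly larger unless $c=\lambda$.

(ii) Compactness of the values of $F$, convexity of $\phi$ and all semicontinuity assumptions have been dropped. Uniqueness of the solution is now a consequence. Any solution $x$ has $\Phi_{\alpha,\lambda}(x)\le0$ by (2) and (4), so $x=x^*$ by (5).

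If $\phi$ is convex, as is assumed throughout [8], then no restriction on $\alpha$ is needed.

**Theorem 4.2** *Let $\phi$ be convex, let $x^*$ solve (2), and let $F$ satisfy (3) with $\mu>0$. Then, for all $\alpha,\lambda>0$, (5) holds with $c$ replaced by*

$$c_\alpha:=\max_{t\le1}\Big(\mu t-\frac{t^2}{2\alpha}\Big)=\begin{cases}\alpha\mu^2/2,&\alpha\mu\le1,\\[2pt] \mu-\frac1{2\alpha},&\alpha\mu\ge1.\end{cases}$$

*Proof* Lemma 3.1 with $y=x^*$ and $t=\min\{1,\alpha\mu\}$, together with (3), gives (6) with $c_\alpha>0$ in place of $c$. The rest of the proof of Theorem 4.1 is unchanged. □

The following example shows that both constants in Theorem 4.2 are best possible for all $\mu,\alpha,\lambda>0$.

*Example 4.1* Let $M=\mathbb R$, let $F(z)=\{\mu z\}$, and let $\phi$ be the indicator function of $[0,+\infty)$. Then $x^*=0$ is a solution and (3) holds. For $z>0$, the substitution $y=(1-t)z$ with $t\le1$ gives $f_\alpha(z)=c_\alpha z^2$. Also $f_\alpha(0)=0$, and $f_\alpha(z)=+\infty$ for $z<0$. Therefore

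$$\Phi_{\alpha,\lambda}(x)=\min_{z\ge0}\{c_\alpha z^2+\lambda(x-z)^2\}=\begin{cases}\dfrac{c_\alpha\lambda}{c_\alpha+\lambda}\,x^2,&x\ge0,\\[6pt] \lambda x^2,&x\le0.\end{cases}$$

The lower bound is attained on one half-line and the upper bound on the other.

The constants of Theorem 4.1, where $\phi$ need not be convex, are also best possible. To see this, let $\phi$ be the indicator function of $\{0,1\}$ instead. Then $f_\alpha(0)=0$, $f_\alpha(1)=c$ and $f_\alpha=+\infty$ elsewhere, so $\Phi_{\alpha,\lambda}(x)=\min\{\lambda x^2,\ c+\lambda(x-1)^2\}$. The upper bound is attained for $x\le0$, and the lower bound at $x=1+c/\lambda$.

*Remark 4.2* The conclusions of [8] ask about general Riemannian manifolds. Let $M$ be any connected complete Riemannian manifold. For each pair $z,y$, fix one minimal geodesic $[0,1]\to M$ from $z$ to $y$, and let $\exp_z^{-1}y$ denote its initial velocity in (2), (3) and (4).

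Theorem 4.1 then holds with the same proof, since the only geometric fact used there is the triangle inequality. Theorem 4.2 also holds if $\phi$ is convex along minimal geodesics. Indeed, for $t<1$ the minimal geodesic from $z$ to $y_t$ is unique, so the two identities in (a), and hence Lemma 3.1, remain valid.

## 5 Conclusions

The global error bound of Li, Zhou and Huang follows directly from the solution property, strong pseudomonotonicity and the triangle inequality. This argument needs no preparatory lemma, gives sharp constants and does not depend on curvature. For convex $\phi$, shortening the test geodesic extends the bound to every $\alpha>0$. Under the semicontinuity and compactness assumptions of Theorem 3.1, the same step replaces the resolvent theory in the proof of the gap function property. The differentiability result [8, Theorem 3.2] plays no part in these statements and has not been considered here.

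## References

1. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
2. Taji, K., Fukushima, M., Ibaraki, T.: A globally convergent Newton method for solving strongly monotone variational inequalities. Math. Program. **58**, 369–383 (1993)
3. Wu, J.H., Florian, M., Marcotte, P.: A general descent framework for the monotone variational inequality problem. Math. Program. **61**, 281–300 (1993)
4. Yamashita, N., Fukushima, M.: Equivalent unconstrained minimization and global error bounds for variational inequality problems. SIAM J. Control Optim. **35**, 273–284 (1997)
5. Fan, J.H., Wang, X.G.: Gap functions and global error bounds for set-valued variational inequalities. J. Comput. Appl. Math. **233**, 2956–2965 (2010)
6. Tang, G.J., Huang, N.J.: Gap functions and global error bounds for set-valued mixed variational inequalities. Taiwan. J. Math. **17**, 1267–1286 (2013)
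7. Németh, S.Z.: Variational inequalities on Hadamard manifolds. Nonlinear Anal. **52**, 1491–1498 (2003)
8. Li, X.B., Zhou, L.W., Huang, N.J.: Gap functions and global error bounds for generalized mixed variational inequalities on Hadamard manifolds. J. Optim. Theory Appl. **168**, 830–849 (2016)
9. Hung, N.V., Migórski, S., Tam, V.M., Zeng, S.: Gap functions and error bounds for variational–hemivariational inequalities. Acta Appl. Math. **169**, 691–709 (2020)
10. Hung, N.V., Tam, V.M., Pitea, A.: Global error bounds for mixed quasi-hemivariational inequality problems on Hadamard manifolds. Optimization **69**, 2033–2052 (2020)
11. Mastroeni, G.: Gap functions for equilibrium problems. J. Global Optim. **27**, 411–426 (2003)
12. Alshahrani, M.: A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869 (2026)
13. Sakai, T.: Riemannian Geometry. Translations of Mathematical Monographs, vol. 149. American Mathematical Society, Providence (1996)
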